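# Split Frequencies of Causal Forests Identify the Effect Modifiers under Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Users of causal forests look for the covariates that modify a treatment effect by counting how often each one is split on. Existing justifications assume independent covariates, and correlated proxies are known to attract splits. We show that this attraction wears off with depth. In any tree, the total relative gain of the cuts along non-modifiers is bounded by a mutual information. For the causal forest HTERF, under a ♠-type condition and for effects with non-vanishing partial derivatives, we find the limit of the split frequencies. The covariates may be arbitrarily dependent, provided that the modifiers have a conditional density. Split frequencies weighted by node size then recover the modifiers exactly, among as many as $e^{o(n)}$ covariates and with feature subsampling. The depth weights must not be summable: with the usual ones, a non-modifier can receive all of the importance.

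**Keywords:** causal forest, variable importance, dependent covariates, effect modifiers, mutual information

## 1. Introduction

A study of heterogeneous treatment effects usually has two aims. One is to predict the effect for each individual. The other is to name the characteristics on which it depends, the *effect modifiers*. A clinician needs them to decide what to measure, and a policy maker needs them to justify whom to target. Causal forests offer a cheap answer, which is to rank the covariates by the number of splits they receive.

Jocteur, Maume-Deschamps and Ribereau (2024) designed the causal forest HTERF with this use in mind. Their interpretability theorem concerns a fixed number of levels and independent covariates. With dependent covariates, a proxy that summarizes several modifiers can be a better cut than any of them.

Our main contribution is a proof that split counts nevertheless identify the modifiers, if they are read deep enough. A tree can profit from dependence only by using it up, and the supply is finite. We obtain three results.

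1. An explicit inequality bounds the cuts along non-modifiers by the mutual information between the modifiers and the other covariates. It does not involve the dimension or the depth, and it is sharp up to a numerical factor.
2. In the empirical forest, all modifiers have the same explicit limiting split frequency, and every other variable stays strictly below it. If all variables are candidates at each node, a typical path contains only $O_P(1)$ cuts along non-modifiers, down to a depth of order $\log n$.
3. Thresholding the importance recovers the modifiers when the sum of the depth weights diverges. This can fail whenever the sum is bounded.

Section 2 sets up the problem and reviews earlier work. Section 3 defines the forest, and Section 4 states the results. Section 5 gives examples, and Section 6 discusses the limitations. The main proofs are in Appendix A.

## 2. Inference for effect modifiers

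### 2.1. The causal framework

We observe independent copies of $(X,W,Y)$, where $W\in\{0,1\}$, $Y=Y(W)$ and $\{Y(0),Y(1)\}\perp\!\!\!\perp W\mid X$. Thus

$$Y=\mu_0(X)+W\tau(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,W]=0,$$

where $\tau$ is the conditional average treatment effect. It depends only on $X^S$, for an unknown set $S$ of size $1\le s<d$. We label the variables so that $S=\{1,\dots,s\}$, and take $X\in\mathcal X=[0,1]^s\times\mathbb R^{d-s}$. A cut along a variable outside $S$ is called *spurious*.

Let $P$ be the law of $X$, and let $P_w$ be its law given $W=w$, with expectation $E_w$. Put $e(x)=\mathbb P(W=1\mid X=x)$ and $\kappa=\sup e/\inf e$. Whenever $P(A)>0$,

$$\kappa^{-1}P(\cdot\mid A)\le P_1(\cdot\mid A)\le\kappa P(\cdot\mid A).\tag{2.1}$$

### 2.2. Methods for variable importance

One family of methods removes a variable and fits the model again (Hines et al., 2022; Bénard and Josse, 2023). These methods allow dependent covariates, at the cost of one fit per variable.

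A second family reads the importance off the fitted trees. It includes the split frequencies used with generalized random forests (Athey et al., 2019) and with HTERF, as well as impurity importance. The latter is understood for totally randomized trees on categorical inputs (Louppe et al., 2013) and for additive models with independent inputs (Scornet, 2023). Screening with single splits relies on marginal signals (Klusowski and Tian, 2021).

### 2.3. Limitations of split counts

Strobl et al. (2008) showed by simulation that forests favor correlated variables, especially in their first splits. Bénard and Josse (2023) report failures of split frequencies in causal forests.

Observational studies add a difficulty. The criterion of HTERF averages $\tau$ under $P_1$, which is generally not a product law even when $P$ is one.

## 3. Split frequencies in HTERF

### 3.1. Algorithm

The outcomes are first centered by an estimator $\hat\mu_0$, which we take to be fitted on independent data. Write $r=\mu_0-\hat\mu_0$. Each of the $B$ trees draws two disjoint subsamples of size $n$, one for building and one for estimation.

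For a rectangle $A$, let $|A|$ be the number of building observations in $A$. Let $\hat D(A)$ be the difference between the mean centered outcomes of the treated and of the controls among them. A cut $(j,z)$ produces $A_L=A\cap\{x^{(j)}<z\}$ and $A_R=A\setminus A_L$. It is *admissible* if each child holds at least $m$ building observations from each arm.

At each node a uniformly random set $\mathcal M$ of $d_{try}$ variables is drawn. Among admissible cuts with $j\in\mathcal M$, the tree maximizes

$$\Delta(A,j,z)=\frac{|A_L||A_R|}{|A|^2}\big(\hat D(A_L)-\hat D(A_R)\big)^2,$$

with ties broken by a fixed rule. If there is no such cut, the node passes unchanged to the next level, where a new set is drawn. We call this a *trivial cut*. A leaf is a node with no admissible cut along any variable. The estimate $\hat\tau(x)$ averages over the trees the contrast of the estimation sample in the leaf of $x$.

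Let $J_k^b(x)$ be the variable cut at level $k$ on the path of $x$ in tree $b$, with value $0$ for a trivial cut. With $\mathcal I_b$ the estimation sample of that tree, define

$$\mathrm{freq}_{k,j}=\frac1{Bn}\sum_{b=1}^B\sum_{i\in\mathcal I_b}\mathbb 1\{J_k^b(X_i)=j\},\qquad \mathrm{Imp}_j=\frac{\sum_{k\le K}k^{-a}\,\mathrm{freq}_{k,j}}{\sum_{k\le K}k^{-a}}.\tag{3.1}$$

This is the importance used by Jocteur et al., except that each node is weighted by its share of the observations. They take maximal depth $K=4$ and decay $a=2$.

### 3.2. Theoretical tree

The *score* of a cut is

$$\sigma(A,j,z)=\sqrt{P(A_L\mid A)P(A_R\mid A)}\;\big|E_1[\tau\mid A_L]-E_1[\tau\mid A_R]\big|,$$

and it is zero if a child has no mass. Its square is the limit of $\Delta$ when $e$ is constant or the centering is exact. A theoretical tree maximizes it at each node.

We write $\sigma(A)=\sup_{j,z}\sigma(A,j,z)$, and $\sigma_T(A)$ for the score of the cut that a tree $T$ makes in $A$. Also, $\mathrm{osc}(A)$ is the essential oscillation of $\tau$ under $P(\cdot\mid A)$. For $j\in S$, $h_j(A)$ is the length of the $j$-th side, and $h(A)=\max_{j\in S}h_j(A)$.

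## 4. Consistency of split frequencies

### 4.1. Existing results

Proposition 1 of Scornet et al. (2015) treats additive models, and Theorem 4.2 of Jocteur et al. (2024) treats the ♠-class of Elie-Dit-Cosaque and Maume-Deschamps (2022). Both state that a fixed number of levels is eventually free of spurious cuts. Both assume independent covariates and $d_{try}=d$.

At growing depth, Breiman (2004) and Biau (2012) study a model of a forest in which cuts fall at midpoints and each informative variable is chosen with probability close to $1/s$. Mei et al. (2026) prove that split counts equalize under feature subsampling, for the population criterion with midpoint cuts and independent uniform covariates. Soonaye et al. (2026) describe these counts as a Markov chain in the population linear model, again with independent uniform covariates.

For empirical trees, Chi et al. (2022) and Xu et al. (2026) obtain convergence rates under bounded densities and sufficient impurity decrease. We know of no earlier limit for the split frequencies of greedy trees with dependent covariates.

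### 4.2. New consistency results

The first result holds for any covariate law, including discrete ones.

**Theorem 4.1.** *Let $\tau$ be bounded, and let $I$ be the mutual information between $X^S$ and $X^{-S}$ under $P_1$. For every tree $T$, with the convention $0/0=0$,*

$$\sum_{A\text{ cut spuriously}}P_1(A)\,\frac{\sigma_T(A)^2}{\mathrm{osc}(A)^2}\le\frac{\kappa^2}{2}\,I.$$

*In particular, if every cut satisfies $\sigma_T(A)^2\ge c_*\,\mathrm{osc}(A)^2>0$, the whole path of a treated individual contains on average at most $\kappa^2I/(2c_*)$ spurious cuts.*

Independence under $P_1$ is the case $I=0$. In a randomized trial with a Gaussian copula whose correlation matrix has condition number $\Gamma$, we have $\kappa=1$ and $I\le\frac s2\ln\Gamma$ in every dimension.

The main theorem needs neither a constant $c_*$ nor a finite $I$. Below, $s$, $\tau$ and the constants are fixed. Everything else, including $d$ and $P$, may depend on $n$.

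**Assumption 4.1.**

1. We have $\eta\le e\le1-\eta$ for some $\eta>0$. The functions $\mu_0$ and $\hat\mu_0$ are uniformly bounded, and $\varepsilon$ is uniformly sub-Gaussian given $(X,W)$.
2. The function $\tau$ is bounded. At Lebesgue-almost every point of $[0,1]^s$ it is differentiable, with $s$ non-zero partial derivatives.
3. The vector $X^S$ has a conditional density $f$ given $X^{-S}$, and $u(t):=\sup_nP(f>t)\to0$ as $t\to\infty$.
4. For each $v>0$ there is $\omega(v)>0$ such that, for all $n$ and all rectangles $A$, $\mathrm{Var}_1(\tau\mid A)\ge v$ implies $\sigma(A)\ge\omega(v)$.

**Remark 4.1.** For a fixed law, item 3 asks only that the conditional density exist. It may be unbounded or discontinuous, and it may vanish on large sets. Item 4 is a uniform version of the ♠ property, and it is implied by sufficient impurity decrease. Section 5 shows that it holds for generalized additive effects under every such law, and for almost every Lipschitz effect under a smooth law.

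**Assumption 4.2.**

1. $d_{try}\ge\max(2,c_0d)$ for some $c_0>0$.
2. $\ln(nd)\le m=o(n)$. In particular $\ell_n:=\ln(nd)/n\to0$.
3. Either $e$ is constant, and we set $\delta_n=0$, or $\|r\|_{L^2(P)}=O_P(\delta_n)$ with $\delta_n\to0$.

Define

$$\pi=\frac1s\,\mathbb P(\mathcal M\cap S\ne\emptyset),\qquad \pi'=\mathbb P(s+1\in\mathcal M,\ \mathcal M\cap S=\emptyset),\qquad g=\frac{d_{try}-1}{d-1}.$$

To compare them, let $\pi_i=\mathbb P(\min\mathcal M=i)$. By symmetry $\pi_{i+1}\le(1-g)\pi_i$. Since $\pi=s^{-1}\sum_{i\le s}\pi_i$, $\pi'=\pi_{s+1}$ and $g\ge c_0/2$, we get

$$\pi\ge c_0/s,\qquad \pi'\le(1-g)\pi,\qquad \pi_1-\pi_2\ge c_0^2/2.\tag{4.1}$$

Our results hold down to any fixed fraction of the depth

$$k_n=\min\Big\{\frac{\log_2(1/\ell_n)}{1+2\pi},\ \log_2\frac nm,\ \frac{\log_2(1/\delta_n)}{\pi}\Big\}\longrightarrow\infty.$$

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let $K\to\infty$ with $K\le ck_n$ for some $c<1$. Follow an independent point $X\sim P$ through the first $K$ levels of an empirical tree. Let $A_K$ be the node reached and $N_j$ the number of cuts along $j$ on the way.*

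1. *For $j\in S$, $N_j/K=\pi+o_P(1)$ and $h_j(A_K)=2^{-(\pi+o_P(1))K}$. For each $\xi>0$, all but $o_P(K)$ of these cuts fall at a relative position within $\xi$ of $1/2$.*
2. $\max_{j\notin S}N_j/K\le\pi'+o_P(1)$.
3. *If $d_{try}=d$, then $\pi=1/s$ and $\sum_{j\notin S}N_j=O_P(1)$.*

So the midpoint cuts and equal frequencies of the Breiman–Biau model arise from the empirical greedy rule, whatever the dependence. A convergence rate follows.

**Corollary 4.3.** *Under the same assumptions, if $B$ is bounded, then $\hat\tau(X)-\tau(X)=O_P(2^{-c\pi k_n}+m^{-1/2})$ for every $c<1$. For $d_{try}=d$ and $m=\lceil n\ell_n^{s/(s+2)}\rceil$, this is $O_P\big((\ell_n^{1/(s+2)}+\delta_n)^c\big)$.*

### 4.3. Interpretability

**Theorem 4.4.** *In the setting of Theorem 4.2, let $a\in[0,1]$ and let $B\ge1$ be arbitrary. Then*

$$\mathrm{Imp}_j=\pi+o_P(1)\quad(j\in S),\qquad \max_{j\notin S}\mathrm{Imp}_j\le\pi'+o_P(1).$$

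*Consequently $\hat S=\{j:\mathrm{Imp}_j\ge(1-g/2)\max_l\mathrm{Imp}_l\}$ equals $S$ with probability tending to one.*

The rule needs no refitting, no propensity score and no knowledge of $s$. In a randomized trial with $m\le n^{2/3}$, the choice $K=\lfloor\frac14\log_2(1/\ell_n)\rfloor$ is valid for every $s$. Proposition 5.3 shows that neither $K\to\infty$ nor $a\le1$ can be dropped.

**Remark 4.2.** If $W\equiv1$ and the control terms are deleted, $\Delta$ is the CART criterion. The proofs then apply with $P_1=P$ and $r=0$. The results therefore also hold for subsampled regression forests, with out-of-bag points in (3.1).

## 5. Examples

### 5.1. Generalized additive effects

**Proposition 5.1.** *Let $\tau=\varphi(\psi)$, where $\psi=\sum_{j\in S}\psi_j(x^{(j)})$, each $\psi_j$ has bounded variation, and $\varphi$ is non-decreasing and Lipschitz. Then items 1 and 3 of Assumption 4.1 imply item 4.*

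*If also $\varphi$ and the $\psi_j$ are $C^1$, and $\varphi'$, $|\psi_j'|$ and $f$ are bounded away from $0$ and $\infty$, then $\sigma(A)^2\ge c_*\mathrm{osc}(A)^2$ for some $c_*>0$ and all $A$.*

*Proof.* Writing covariances with an independent copy gives $\mathrm{Var}_1(\tau\mid A)\le\mathrm{Lip}(\varphi)\,\mathrm{Cov}_1(\tau,\psi\mid A)$. Lemma A.1 then proves the first claim.

For the second, the law of $X^S$ under $P_1(\cdot\mid A)$ dominates a fixed multiple of the uniform law on $A^S$. Hence $\mathrm{Cov}_1(\tau,\psi\mid A)\ge(\inf\varphi')\mathrm{Var}_1(\psi\mid A)\ge h(A)^2/C$. Both $\mathrm{osc}(A)$ and the variation in Lemma A.1 are at most $Ch(A)$. □

Item 3 covers, for instance, all Gaussian copulas whose smallest eigenvalue $\lambda_{\min}$ is bounded away from zero. Indeed $\int\ln f\,dP\le\frac s2\ln(1/\lambda_{\min})$, and $P(f>t)\le(1+\int\ln f\,dP)/\ln t$.

### 5.2. Generic effects

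**Proposition 5.2.** *Fix a positive Lipschitz density on $[0,1]^d$, a positive Lipschitz propensity score, and a Lipschitz function $\tau_*$ on $[0,1]^s$. Let $q_j(x)=\sum_{k=1}^{2d+1}\vartheta_{jk}x^k$. For Lebesgue-almost every $\vartheta$, the effect $\tau=\tau_*+\sum_{j\in S}q_j(x^{(j)})$ satisfies items 2 and 4 of Assumption 4.1.*

*Proof.* At a point where $\tau_*$ is differentiable, $\partial_j\tau$ vanishes only for $\vartheta$ in a hyperplane. Fubini's theorem gives item 2.

Parametrize the rectangle with corners $\mathbf a\le\mathbf b$ by $x^{(j)}=a_j+(b_j-a_j)t_j$, with $t\in[0,1]^d$. The variance of $\tau$, and the score at any fixed relative position, extend continuously to all such $(\mathbf a,\mathbf b)$.

If item 4 fails, compactness gives $(\mathbf a,\mathbf b)$ with positive variance and all scores zero. Then $a_j<b_j$ for some $j\in S$, and

$$z\mapsto q_j\big(a_j+(b_j-a_j)z\big)+E_1[\tau-q_j\mid t_j=z]$$

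is constant. Fix the coefficients of the other polynomials and evaluate this function at $2d+2$ values of $z$. By interpolation, $(\vartheta_{jk})_k$ is a locally Lipschitz function of $(\mathbf a,\mathbf b)$ on $\{a_j<b_j\}$. Such a function maps a subset of $\mathbb R^{2d}$ to a null subset of $\mathbb R^{2d+1}$. Fubini's theorem concludes the proof. □

### 5.3. A proxy that takes all the importance

Let $e=1/2$, let $X^{(1)},X^{(2)}$ be independent and uniform, and let $\varphi$ be the distribution function of their sum. For an integer $L\ge1$ put

$$\tau(X)=\varphi(X^{(1)}+X^{(2)}),\qquad X^{(3)}=\lfloor2^L\tau(X)\rfloor.$$

Take $\mu_0=\hat\mu_0=0$, Gaussian noise and $d_{try}=d=3$. Assumption 4.1 holds by Proposition 5.1. Since $\tau(X)$ is uniform, $I=L\ln2$.

**Proposition 5.3.** *The first $L$ levels of the theoretical tree are cut along $X^{(3)}$, and the sum in Theorem 4.1 equals $L/16$. Under Assumption 4.2, if $a>1$ or $K$ is bounded, then $L$ can be fixed so that $\mathbb P(\mathrm{Imp}_3>0.99)\to1$.*

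*Proof.* Suppose that, up to a null set, a node is the event that $\tau$ lies in a dyadic interval of length $w>2^{-L}$. For any division of the node in two, the two means of $\tau$ differ by at most $w/2$. So the score is at most $w/4$, with equality only for the division at the median of $\tau$.

A cut along $X^{(3)}$ realizes that division. A cut along $X^{(1)}$ or $X^{(2)}$ does not, because the boundary of the division is oblique. The scores of those cuts are continuous in the threshold, and $X^{(3)}$ offers finitely many cuts. Hence the maximum is attained with a gap. Induction gives the first claim, and each level contributes $1/16$.

By Lemma A.4 and the gap, an empirical tree makes the same cuts with probability tending to one. Finally, choose $L$ so that the first $L$ levels carry at least $99.5\%$ of the weight in (3.1). □

Theorem 4.1 is thus sharp up to the factor $8\ln2$, for arbitrarily large $I$.

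## 6. Discussion

Split frequencies are usually read near the root, where the nodes are large. That is also where dependence distorts them. At greater depth they separate the modifiers from all other variables. They also give the same limit to every modifier, so they select variables without measuring effect sizes.

The results have limits. They are asymptotic in a depth of order $\log n$, so convergence may be slow, and we report no simulations. They concern frequencies weighted by node size, and we make no claim for unweighted counts. The number $s$ is fixed, and $d_{try}$ is proportional to $d$. Effects that are flat in some modifier on a set of positive measure are covered by Theorem 4.1 only.

## A. Proofs

Let $G_T(A)=P_1(A_L\mid A)P_1(A_R\mid A)\,(E_1[\tau\mid A_L]-E_1[\tau\mid A_R])^2$ be the variance explained under $P_1$ by the cut in $A$. By (2.1), $\kappa^{-2}G_T\le\sigma_T^2\le\kappa^2G_T$.

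### A.1. Proof of Theorem 4.1

We view a tree as a conversation between two parties, one holding $X^S$ and the other $X^{-S}$. A conversation cannot increase their conditional mutual information. This fact is classical (Ahlswede and Csiszár, 1993), and we use its exact form.

Work under $P_1$, and let $I(A)=I(X^S;X^{-S}\mid X\in A)$. Let $V$ indicate which child of $A$ contains $X$. For a spurious cut, $V$ is a function of $X^{-S}$ on $A$, and the chain rule gives

$$P_1(A)I(A)-P_1(A_L)I(A_L)-P_1(A_R)I(A_R)=P_1(A)\,I(X^S;V\mid X\in A).$$

For any other cut the left side is non-negative, by the symmetric identity. Telescoping shows that the right sides, summed over the spurious cuts, total at most $I$.

By Pinsker's inequality, each child $A'$ satisfies

$$(E_1[\tau\mid A']-E_1[\tau\mid A])^2\le\tfrac12\mathrm{osc}(A)^2\,\mathrm{KL}\big(\mathcal L(X^S\mid A')\,\|\,\mathcal L(X^S\mid A)\big).$$

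Averaging over the two children gives $G_T(A)\le\frac12\mathrm{osc}(A)^2I(X^S;V\mid X\in A)$. The theorem follows. □

### A.2. Tools

From now on Assumption 4.1 holds, and we replace $\kappa$ by its upper bound $1/\eta$. No constant depends on $n$ or on the tree. In Sections A.2 and A.3 the tree is finite and non-random, and probabilities refer to $X\sim P$. Its path almost surely visits only nodes of positive mass.

Let $Q$ be the product of Lebesgue measure on $[0,1]^s$ and the law of $X^{-S}$. Then $f=dP/dQ$, so

$$P(E)\le tQ(E)+u(t)\quad\text{for all }E\text{ and }t.\tag{A.1}$$

Thus events of small $Q$-measure have uniformly small $P$-measure.

The topmost nodes with a given property are disjoint. Hence, for any finite measure $\nu$ and any $w>0$,

$$P\big(\text{some node on the path has }\nu(A)>wP(A)\big)\le\nu(\mathcal X)/w.\tag{A.2}$$

Fix $\gamma\in(0,1)$. Given $\theta>0$, choose $t\ge1$ with $u(t)\le\gamma\theta$. By (A.2), with probability at least $1-2\gamma$ every node on the path satisfies

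$$Q(A)\le P(A)/\gamma,\qquad P(f>t\mid A)\le\theta.\tag{A.3}$$

Write $\beta=\nabla\tau(X)$ and $\lambda(x)=\beta\cdot(x-X)^S$. By (A.1) there is $M_0\ge1$ such that, with probability at least $1-\gamma$,

$$1/M_0\le|\beta_j|\le M_0\qquad(j\in S).\tag{A.4}$$

Similarly, given $\zeta\in(0,1]$, there is $h_0>0$ such that, with probability at least $1-\gamma$,

$$\sup_A|\tau-\tau(X)-\lambda|\le\zeta h(A)\quad\text{for all rectangles }A\ni X\text{ with }h(A)\le h_0.\tag{A.5}$$

When we integrate over a node, $\beta$ and $\lambda$ are held fixed.

The next inequality adapts an argument of Klusowski and Tian (2024).

**Lemma A.1.** *Let $\psi=\sum_{j\in S}\psi_j(x^{(j)})$, and let $V_A$ be the sum of the total variations of the $\psi_j$ on the sides of $A$. Then $|\mathrm{Cov}_1(\tau,\psi\mid A)|\le\kappa V_A\,\sigma(A)/2$.*

*Proof.* By (2.1), $|\mathrm{Cov}_1(\tau,\mathbb 1\{x^{(j)}\ge z\}\mid A)|\le\kappa\sigma(A)/2$. Integrate against $d\psi_j(z)$ and sum over $j$. The values at jumps do not matter, since $X^{(j)}$ has no atoms. □

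### A.3. Two properties of arbitrary trees

**Lemma A.2.** *There is $M_1=M_1(\gamma)$ such that, in every tree, with probability at least $1-5\gamma$ all nodes on the path satisfy*

$$\sigma(A)\ge h(A)/M_1,\qquad\mathrm{osc}(A)\le M_1h(A).\tag{A.6}$$

*Proof.* Use (A.3) with $\theta=1/(4\kappa)$. Put $\rho=\gamma/(8\kappa tM_0)$, and use (A.4) and (A.5) with $\zeta=\rho/4$.

*Nodes with $h=h(A)\le h_0$.* By (A.3), $P_1(E\mid A)\le(\kappa t/\gamma)Q(E\mid A)+1/4$. Integrating along the longest side shows that $Q(|\lambda-w|\le\rho h\mid A)\le2\rho M_0$ for every real $w$. These events therefore have probability at most $1/2$ under $P_1(\cdot\mid A)$.

So $\lambda$ has standard deviation $\varsigma\ge\rho h/2$ under that law, and

$$\mathrm{Cov}_1(\tau,\lambda\mid A)\ge\varsigma(\varsigma-\zeta h)\ge\rho^2h^2/8.$$

Lemma A.1 with $V_A\le sM_0h$ gives the first bound. The second holds because $\mathrm{osc}(A)\le(sM_0+2)h$.

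*Nodes with $h>h_0$.* The second bound holds because $\tau$ is bounded. For the first, let $\mathcal F$ consist of the topmost nodes with $h(A)>h_0$ and $\mathrm{Var}_1(\tau\mid A)<v$. Put

$$E=\bigcup_{A\in\mathcal F}A\cap\big\{|\tau-E_1[\tau\mid A]|<\sqrt{2v}\big\}.$$

Chebyshev's inequality gives $\sum_{A\in\mathcal F}P(A)\le2\kappa^2P(E)$. A line parallel to axis $j$ meets at most $1/h_0$ members of $\mathcal F$ with $h_j>h_0$. Hence

$$Q(E)\le\frac1{h_0}\sum_{j\in S}\int_{[0,1]^{s-1}}\sup_w\mathrm{Leb}\big\{z:|\tau(z,x^{S\setminus j})-w|<\sqrt{2v}\big\}\,dx^{S\setminus j}.$$

On almost every line, $\tau$ has a non-zero derivative almost everywhere. A point with non-zero derivative is isolated in its level set, so all level sets on such a line are null. The integrand therefore tends to zero as $v\to0$.

By dominated convergence and (A.1), some $v>0$ gives $\sum_{\mathcal F}P(A)\le\gamma$ for every tree. On a path that avoids $\mathcal F$, each node with $h>h_0$ has $\sigma(A)\ge\omega(v)\ge\omega(v)h(A)$. □

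Call a node *efficient* if $\sigma_T(A)\ge h(A)/(2M_1)$. Let $\sigma^\circ$ be the score computed with $Q$ in place of $P$ and $P_1$, and with $\lambda$ in place of $\tau$. It vanishes for spurious and trivial cuts. For a cut along $j\in S$ at relative position $p$,

$$\sigma^\circ=\tfrac12\sqrt{p(1-p)}\,|\beta_j|h_j(A).$$

The next proposition is the key step. It shows that a path feels the dependence at only boundedly many scales. The proof uses an energy increment, as in Szemerédi's regularity lemma (see Tao, 2006).

**Proposition A.3.** *For $\theta>0$ there is $M=M(\gamma,\theta)$ such that, in every tree, the following holds with probability at least $1-10\gamma$. Apart from some exceptional nodes, each internal node on the path satisfies*

$$\sigma_T(A)\le\sigma_T^\circ(A)+\theta h(A),\qquad \sup_z\sigma(A,j,z)\ge\tfrac14|\beta_j|h_j(A)-\theta h(A)\quad(j\in S).\tag{A.7}$$

*The exceptional nodes form at most $M$ runs of consecutive nodes, and at most $M$ of them are efficient.*

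*Proof.* Let $\theta_1$ be small, to be chosen in terms of $\theta,s,\kappa,M_0$. Work on the event of Lemma A.2, which includes (A.4). Impose also (A.3) with $\theta_1$ and (A.5) with $\zeta=\theta_1$, for new values of $t$ and $h_0$. Take an integer $b\ge1$ with $2^{1-b}\le\theta_1^2$.

*Step 1: the exceptional nodes.* Prolong the tree below its terminal nodes by halving the sides $j\in S$ in turn. Let $\Pi_i$ be the partition formed by the topmost nodes with $h\le2^{-i}$. These partitions are finite and nested.

A node has *scale* $i$ if $2^{-i-1}<h(A)\le2^{-i}$. Such a node lies in one cell of $\Pi_i$. The node and its children are unions of cells of $\Pi_{i+b}$.

Let $\phi$ range over the two functions $f\mathbb 1\{f\le t\}$ and $(dP_1/dQ)\mathbb 1\{f\le t\}$, and put $\phi_i=E_Q[\phi\mid\Pi_i]$. Martingale increments are orthogonal, so

$$\sum_\phi\sum_{i\ge0}\int(\phi_{i+b}-\phi_i)^2dQ\le b\sum_\phi\int\phi^2dQ\le2b\kappa t.$$

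For $A$ of scale $i$, set $\mathcal E(A)=\sum_\phi\int_A(\phi_{i+b}-\phi_i)^2dQ$. Call a node of $T$ *rough* if it satisfies (A.6) and $\mathcal E(A)>\gamma\theta_1^2P(A)$. Let $\mathcal F$ consist of the rough nodes that have no rough strict ancestor of the same scale. Members of $\mathcal F$ with the same scale are disjoint, so

$$\sum_{A\in\mathcal F}P(A)\le\frac{2b\kappa t}{\gamma\theta_1^2}.$$

A node is *exceptional* if $h(A)>h_0$, or if it lies at or below a member of $\mathcal F$ of its own scale. The last display bounds the expected number of runs.

For every node $A'$, the decomposition of variance gives

$$\sum_{A\text{ at or below }A'}P_1(A)G_T(A)\le P_1(A')\mathrm{Var}_1(\tau\mid A').$$

If $A'\in\mathcal F$, this variance is at most $M_1^2h(A')^2$. An efficient node of the same scale has $G_T(A)\ge h(A')^2/(4\kappa M_1)^2$. The $P$-masses of such nodes at or below $A'$ therefore sum to at most $16\kappa^4M_1^4P(A')$.

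The same decomposition at the root bounds the total mass of the efficient nodes with $h>h_0$. Markov's inequality now provides $M$.

*Step 2: the other nodes are nearly uniform.* Let $A$ be a non-exceptional node of scale $i$ on the path. It is not rough, so $\mathcal E(A)\le\gamma\theta_1^2P(A)$. Since $\phi_i$ is constant on $A$, the variance of $\phi_{i+b}$ under $Q(\cdot\mid A)$ is at most $\mathcal E(A)/Q(A)$.

Let $E\subset A$ be a union of cells of $\Pi_{i+b}$. The Cauchy–Schwarz inequality and (A.3) give

$$\Big|\int_E\phi\,dQ-Q(E\mid A)\int_A\phi\,dQ\Big|\le\sqrt{Q(A)\mathcal E(A)}\le\theta_1P(A).$$

By (A.3), the truncation removes a mass of at most $\kappa\theta_1P(A)$ from $A$. Hence

$$P(E\mid A)=Q(E\mid A)+O(\theta_1),\qquad P_1(E\mid A)=Q(E\mid A)+O(\theta_1).\tag{A.8}$$

In the rest of this proof, the constants depend only on $s,\kappa,M_0$. Write $h=h(A)$. On $A$ we have $|\lambda|\le sM_0h$, and $\lambda$ varies by at most $sM_0\theta_1^2h$ on each cell. With (A.5) and (A.8), this gives

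$$E_1[(\tau-\tau(X))\mathbb 1_E\mid A]=E_Q[\lambda\mathbb 1_E\mid A]+O(\theta_1h).\tag{A.9}$$

These estimates apply to the children of $A$. They also apply to the two halves of $A$ along any $j\in S$ with $h_j\ge\theta_1h$. Indeed, the cells that meet both halves have $Q(\cdot\mid A)$-measure at most $2\theta_1$, and so have measure $O(\theta_1)$ under the other two laws.

*Step 3: the scores.* Consider one of these cuts. If both children have $Q(\cdot\mid A)$-measure at least $\sqrt{\theta_1}$, then (A.8) and (A.9) give $|\sigma-\sigma^\circ|=O(\sqrt{\theta_1}\,h)$. Otherwise both scores are $O(\theta_1^{1/4}h)$.

This proves (A.7) for small $\theta_1$, except for the sides with $h_j<\theta_1h$. For those sides the lower bound is trivial once $M_0\theta_1\le\theta$. □

### A.4. Empirical cuts

Assumption 4.2 now holds as well. Let $\|r\|_A$ be the norm of $r$ in $L^2(P(\cdot\mid A))$, replaced by $0$ if $e$ is constant. The following lemma is a causal counterpart of known concentration bounds for CART (for example Xu et al., 2026).

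**Lemma A.4.** *Let $q=q_n\ge1$. With probability tending to one, the following holds for every $\mathcal M$ and every rectangle $A$ of positive mass that constrains fewer than $q$ coordinates. The selected cut satisfies*

$$\sup_{j\in\mathcal M,z}\sigma(A,j,z)-\sigma_T(A)\le C\Big(q\sqrt{\frac{\ell_n}{P(A)}}+\sqrt{\frac{qm}{nP(A)}}\,\mathrm{osc}(A)+\|r\|_A\Big).$$

*Proof.* Condition on $\hat\mu_0$, and let $\mathbb P_n$ be the empirical law of the building sample. Let $\mathcal R$ be the class of rectangles that constrain at most $q$ coordinates.

Using marginal quantiles, bracket $\mathcal R$ by $(Cdn^2)^q$ rectangles, with gaps of mass at most $2q/n$. Apply Bernstein's inequality and a union bound. With probability tending to one,

$$|\mathbb P_n(\phi\mathbb 1_E)-\mathbb E(\phi\mathbb 1_E)|\le C\big(\sqrt{P(E)q\ell_n}+q\ell_n\big)\tag{A.10}$$

for all $E\in\mathcal R$ and all $\phi$ among $1$, $\mathbb 1\{W=w\}$ and $\mathbb 1\{W=w\}(W\tau+r)$. In particular $|\mathbb P_n(E)^{1/2}-P(E)^{1/2}|\le C\sqrt{q\ell_n}$.

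The class $\mathcal R$ picks out at most $(Cdn^2)^q$ subsets of the sample. By a conditional sub-Gaussian bound, we may also assume that the mean noise over the $n_w(E)$ observations of arm $w$ in $E$ is at most $C\sqrt{qn\ell_n/n_w(E)}$ in absolute value.

Put $D(E)=E_1[\tau+r\mid E]-E_0[r\mid E]$, with value $0$ on null sets. If $E\in\mathcal R$ holds at least $m$ observations from each arm, then

$$\mathbb P_n(E)^{1/2}|\hat D(E)-D(E)|\le Cq\sqrt{\ell_n}.\tag{A.11}$$

To see this, take $C_1$ large and distinguish two cases.

- If $P(E)\ge C_1q\ell_n$, both arms have empirical mass comparable to $P(E)$, and $|\hat D-D|\le C\sqrt{q\ell_n/P(E)}$.
- Otherwise $\mathbb P_n(E)\le Cq\ell_n$, and $|\hat D-D|\le C\sqrt q$ because $m\ge n\ell_n$.

The lemma is trivial if $P(A)<C_1q\ell_n$, since scores are bounded. So assume the contrary. For a child $E$ of $A$, overlap gives

$$P(E\mid A)^{1/2}\,|D(E)-E_1[\tau\mid E]|\le C\|r\|_A.$$

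Together with (A.10) and (A.11), this shows that every admissible cut satisfies

$$|\Delta(A,j,z)^{1/2}-\sigma(A,j,z)|\le Cq\sqrt{\ell_n/P(A)}+C\|r\|_A.$$

By (A.10), a cut that is not admissible has a child of mass at most $Cqm/n$. Its score is then at most $C\sqrt{qm/(nP(A))}\,\mathrm{osc}(A)$. These two bounds prove the lemma. □

From here on, probabilities refer to both the tree and $X$. Let $A_0\supset A_1\supset\cdots$ be the path. Level $k$ cuts $A_{k-1}$ along $J_k$, using the candidate set $\mathcal M_k$. This set is independent of the data, of $X$ and of the earlier sets.

Put $y_j(k)=\log_2(1/h_j(A_k))$. If $J_k\in S$, let $Z_k$ be the increment of $y_{J_k}$, and let $H_k\le1$ be the binary entropy, in bits, of the relative position of the cut. Otherwise put $Z_k=H_k=0$.

Suppose for a moment that $X\sim Q$. Given the tree and $A_{k-1}$, a cut along $S$ at relative position $p$ makes $Z_k$ equal to $\log_2(1/p)$ with probability $p$, and to $\log_2(1/(1-p))$ otherwise. So $Z_k$ has mean $H_k$, second moment at most $3$, and a bounded fourth moment.

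Let $b_k$ be uniformly bounded and determined by the tree and $A_{k-1}$. Doob's inequality gives

$$\max_{k\le K}\Big|\sum_{i\le k}b_i(Z_i-H_i)\Big|=o_P(K),\qquad\sum_{k\le K}Z_k^2\le3K+o_P(K).\tag{A.12}$$

By (A.1), applied conditionally on the tree, (A.12) also holds when $X\sim P$.

**Lemma A.5.** *In the setting of Theorem 4.2, uniformly in $k\le K$,*

$$\sup_{j\in\mathcal M_k,z}\sigma(A_{k-1},j,z)-\sigma_T(A_{k-1})=o_P(1)\,h(A_{k-1}).$$

*Proof.* By (A.12),

$$\sum_{j\in S}y_j(K)\le\#\{k\le K:\mathcal M_k\cap S\neq\emptyset\}+o_P(K)=s\pi K+o_P(K).$$

Hence $h(A_K)\ge2^{-\pi K-o_P(K)}$. There are at most $2^K$ nodes at depth $K$, so $P(A_K)\ge2^{-K-o_P(K)}$. Both lower bounds pass to the ancestors of $A_K$.

By (A.2), $\max_k\|r\|_{A_k}=O_P(\delta_n)$. By Lemma A.2, $\max_k\mathrm{osc}(A_k)/h(A_k)=O_P(1)$.

Apply Lemma A.4 with $q=K+1$. After division by $h(A_{k-1})$, its bound is at most

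$$2^{o_P(K)}\Big(\sqrt{\ell_n2^{(1+2\pi)K}}+\sqrt{m2^K/n}+\delta_n2^{\pi K}\Big)\le 3\cdot2^{o_P(K)-\min(1/2,\pi)(k_n-K)}.$$

This tends to zero in probability, because $k_n-K\ge(1/c-1)K$ and $\pi\ge c_0/s$. □

### A.5. Proof of Theorem 4.2

Fix $\xi\in(0,1/2)$ and $R>0$. At level $k$, with all sides measured in $A_{k-1}$, we use three terms.

- A variable $j\in S$ is *long* if $h_j\ge2^{-R}h$.
- The level is *ideal* if $J_k\in S$, the relative position of the cut is within $\xi$ of $1/2$, and $|\beta_{J_k}|h_{J_k}\ge U_k/2$, where $U_k=\max_{j\in\mathcal M_k\cap S}|\beta_j|h_j$.
- The level is a *failure* if $\mathcal M_k$ contains a long variable and the level is not ideal.

*Step 1: there are $O_P(\log K)$ failures, and $O_P(1)$ if $d_{try}=d$.*

Fix $\gamma$, and take $\theta\le\min\{1/(2M_1),\ \xi^22^{-R}/(12M_0)\}$. Apply Proposition A.3 to the first $K$ levels, conditionally on the tree. By Lemma A.5, we may assume that each cut on the path is within $\theta h$ of the best score among its candidates.

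At a non-exceptional node with a long candidate, $U_k\ge2^{-R}h/M_0$. So (A.7) gives

$$\sigma^\circ_T(A_{k-1})\ge U_k/4-3\theta h\ge(1-\xi^2)U_k/4.$$

This forces $J_k\in S$, $|\beta_{J_k}|h_{J_k}\ge(1-\xi^2)U_k$ and $4p(1-p)\ge1-2\xi^2$. The level is therefore ideal, and failures occur only at exceptional nodes.

In each node, designate a variable $j$ with $\sup_z\sigma(A,j,z)=\sigma(A)$. If it is a candidate, the node is efficient by (A.6). Given the past, it is a candidate with probability at least $c_0$. So the longest run of levels that miss their designated variable has length $O_P(\log K)$, and length zero if $d_{try}=d$.

The exceptional nodes consist of at most $M$ efficient nodes and at most $2M$ such runs. Since $\gamma$ is arbitrary, the claim follows. If $d_{try}=d$, every level has a long candidate, which proves item 3.

*Step 2: most of the time all modifiers are long.*

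Let $\Lambda$ count the levels $k\le K$ at which some $j\in S$ is not long. Given $\gamma$, we find $R$ such that $\mathbb P(\Lambda>\gamma K)\le\gamma+o(1)$ for all small $\xi$. We may assume $s\ge2$.

We use a drift argument, as Mei et al. (2026) do in their midpoint model. Here the potential must tolerate arbitrary cuts when no candidate is long. For $\alpha>0$ let

$$F(y)=\ln\sum_{j\in S}e^{\alpha y_j}+\ln\sum_{j\in S}e^{-\alpha y_j},\qquad w_j^\pm=\frac{e^{\pm\alpha y_j}}{\sum_{i\in S}e^{\pm\alpha y_i}}.$$

Then $F\ge0$, $F(0)=2\ln s$, $\partial_jF=\alpha(w_j^+-w_j^-)$ and $\partial_j^2F\le\alpha^2/2$.

At level $k$, evaluate the weights at $y(k-1)$. Put $b_k=w^+_{J_k}-w^-_{J_k}$ if $J_k\in S$, and $b_k=0$ otherwise. Taylor's formula and (A.12) give

$$\sum_{k\le K}b_kH_k\ge-\alpha K-o_P(K).\tag{A.13}$$

We now bound this sum from above. At level $k$, relabel $S$ so that $y_1\le\dots\le y_s$, and let $1,\dots,l$ be the long variables. Let $i$ be the first modifier in $\mathcal M_k$, with $i=\infty$ if there is none. Define

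$$\Psi_k=w_i^+-w_i^-\ \text{ if }i\le l,\qquad\Psi_k=\sum_{j\in\mathcal M_k\cap S}w_j^+\ \text{ otherwise}.$$

If $i>l$, then $b_kH_k\le\Psi_k$ whatever the cut.

If $i\le l$ and the level is ideal, then (A.4) gives $0\le y_{J_k}-y_i\le L_0:=\log_2(2M_0^2)$. Hence $|w^\pm_{J_k}-w_i^\pm|\le\alpha L_0$. Also $H_k\ge4p(1-p)\ge1-4\xi^2$.

So, on the event (A.4), every level that is not a failure satisfies

$$b_kH_k\le\Psi_k+2\alpha L_0+4\xi^2.\tag{A.14}$$

At a failure, $b_kH_k\le\Psi_k+2$.

Since $w_i^-\le e^{-\alpha R}$ for $i>l$, the mean of $\Psi_k$ given the past is

$$\sum_{i\le l}\pi_i(w_i^+-w_i^-)+\pi_{l+1}\sum_{i>l}w_i^+\le\sum_{i\le s}\pi_{\min(i,l+1)}(w_i^+-w_i^-)+se^{-\alpha R}.$$

The coefficients $\pi_{\min(i,l+1)}$ are non-increasing. The partial sums of $w_i^+-w_i^-$ are non-positive, and the full sum is zero. By summation by parts, the sum on the right is at most $(\pi_1-\pi_2)(w_1^+-w_1^-)\le0$.

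If $l<s$, then $w_1^+\le e^{-\alpha R}$, while $w_1^-\ge1/s$ always. By (4.1), the conditional mean of $\Psi_k$ is therefore at most

$$-\frac{c_0^2}{2s}\mathbb 1\{l<s\}+(s+1)e^{-\alpha R}.$$

The $\Psi_k$ are bounded, so their sum is within $o_P(K)$ of the sum of their conditional means. Combine this with (A.13), (A.14) and Step 1. On the event (A.4),

$$\frac{c_0^2}{2s}\,\frac\Lambda K\le\alpha(1+2L_0)+4\xi^2+(s+1)e^{-\alpha R}+o_P(1).$$

Choosing $\alpha$ and $\xi$ small, and then $R$ large, proves the claim.

*Step 3: the modifiers.*

Take $\xi\le\gamma$. The following holds with probability at least $1-\gamma-o(1)$. By Steps 1 and 2, all but $2\gamma K$ of the levels with $\mathcal M_k\cap S\ne\emptyset$ are ideal. With (A.12), this gives

$$\sum_{j\in S}N_j=s\pi K+O(\gamma K),\qquad y_j(K)=N_j+O(\gamma K).$$

Let $k$ be the last level at which all modifiers are long. It exists, because they all are at level 1, and $K-k\le\Lambda$. By (A.12),

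$$\max_jy_j(K)-\min_jy_j(K)\le R+\sum_{i=k}^KZ_i=O(\gamma K).$$

So every $N_j$ and every $y_j(K)$ with $j\in S$ equals $\pi K+O(\gamma K)$. Since $\gamma$ is arbitrary, item 1 follows.

*Step 4: the other variables.*

Suppose that $j\notin S$ is first cut at level $k$. A later cut along $j$ occurs either at a non-ideal level that has a modifier among its candidates, or at a level $i>k$ with $J_k\in\mathcal M_i$ and $\mathcal M_i\cap S=\emptyset$.

Step 3 bounds the number of levels of the first kind by $2\gamma K$. Given the first $k$ levels, the events of the second kind are independent and have probability $\pi'$. Hoeffding's inequality and a union bound over $k\le K$ bound all their counts by $\pi'K+o_P(K)$. This proves item 2. □

### A.6. Proofs of the consequences

*Proof of Corollary 4.3.* It suffices to treat one tree. Take $K=\lfloor c'k_n\rfloor$ with $c<c'<1$, and let $A\subset A_K$ be the leaf of $X$. By Lemma A.2 and Theorem 4.2,

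$$|E_1[\tau\mid A]-\tau(X)|\le\mathrm{osc}(A_K)=O_P(2^{-c\pi k_n}).$$

Next, $|D(A)-E_1[\tau\mid A]|\le C\|r\|_A=O_P(\delta_n)$, and $\delta_n\le2^{-\pi k_n}$.

There are at most $n/m$ leaves, so $1/(nP(A))=O_P(1/m)$. The estimation sample is independent of $A$. Its contrast is therefore $D(A)+O_P(m^{-1/2})$. □

*Proof of Theorem 4.4.* Let $N_j(k)$ be the count over the first $k$ levels, and put

$$\epsilon_n(k)=\mathbb E\Big[\sum_{j\in S}\Big|\frac{N_j(k)}k-\pi\Big|+\Big(\max_{j\notin S}\frac{N_j(k)}k-\pi'\Big)_+\Big].$$

The variable inside the expectation is bounded, and Theorem 4.2 holds for every permitted sequence of depths. Hence $\max_{K'\le k\le K}\epsilon_n(k)\to0$ whenever $K'\to\infty$ with $K'\le K$.

Summation by parts gives

$$\frac{\sum_{k\le K}k^{-a}\mathbb 1\{J_k=j\}}{\sum_{k\le K}k^{-a}}=\sum_{k\le K}v_k\frac{N_j(k)}k,$$

where $(v_k)$ is a probability vector and

$$\sum_{k<K'}v_k\le\frac{\sum_{k<K'}k^{-a}}{\sum_{k\le K}k^{-a}}.$$

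Since $a\le1$, this ratio tends to zero if $K'$ grows slowly enough. Thus $\sum_kv_k\epsilon_n(k)\to0$.

Each tree is independent of its own estimation points, so every term of the average in (3.1) has the law studied above. By convexity,

$$\mathbb E\Big[\sum_{j\in S}|\mathrm{Imp}_j-\pi|+\big(\max_{j\notin S}\mathrm{Imp}_j-\pi'\big)_+\Big]\le\sum_kv_k\epsilon_n(k)\longrightarrow0.$$

By (4.1), the number $(1-g/2)\pi$ lies between $\pi'$ and $\pi$, at distance at least $c_0^2/(4s)$ from both. Hence $\mathbb P(\hat S=S)\to1$. □
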